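# Approximating the Shapley Value of Monotone Games beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms estimate each player's Shapley value from $T$ evaluations of a bounded game with mean squared error of order $1/T$. We show that this rate is not optimal for monotone games, even when the number of players far exceeds the budget. Starting from the signed Shapley values of Kolpaczki, Bengs, Muschalik and Hüllermeier, we construct two unbiased polynomial-time algorithms that serve all players at once. Up to powers of $\log\log T$, their errors are $1/(T\log T)$ without adaptivity and $1/(T\log^2T)$ with two rounds of evaluations. We prove that both rates are optimal up to these factors, already for one player's Shapley–Shubik index. No such improvement exists for the Banzhaf value.

## 1 Introduction

A cooperative game assigns a worth to every coalition of players, and the Shapley value divides the worth of the full player set among its members. In many games an additional player never does harm. Voting rules, network reliability and coverage problems are examples of such *monotone* games. Since exact computation takes exponentially many evaluations, one samples coalitions instead.

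Kolpaczki et al. (2023) write the Shapley value as a difference $\phi_i^+-\phi_i^-$ of two averages of coalition values, called the *signed Shapley values*. Their algorithms SVARM and Stratified SVARM use each evaluation for many of these averages and reach variance $O(\log n/T)$ for $n$ players. They close by asking whether monotonicity affects the quality of these two algorithms.

Their representation suggests a different question. The marginal contributions of a monotone game need not be monotone in the coalition, but each signed Shapley value is the average of a monotone function. Moreover, this average gives all coalition sizes equal weight. *Can such an average be estimated faster than at the Monte Carlo rate $1/T$?*

**Contribution.** It can, and we determine the gain up to powers of $\log\log T$. The table shows the worst-case mean squared error per player for monotone games with values in $[0,1]$. It holds for all sufficiently large $T$ with $\log^3(2n)\le T\le 2^{n/30}$.

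| Algorithms | Lower bound | Upper bound |
|---|---|---|
| non-adaptive | $\Omega\left(\frac1{T\log T}\right)$ | $O\left(\frac{\log\log T}{T\log T}\right)$ |
| adaptive | $\Omega\left(\frac1{T\log^2T}\right)$ | $O\left(\frac{(\log\log T)^2}{T\log^2T}\right)$ |

The upper bounds rest on a structural result. Let the players arrive at random times, and consider the moment at which the worth of those present first exceeds a given level. In every monotone game, this moment can be predicted to within $O(1/d)$ after $d^{O(d)}\log^2 n$ evaluations. *Timed SVARM* subtracts the prediction from its observations. *Focused SVARM* also concentrates its evaluations near the predicted moment, which yields the second logarithm.

## 2 Related Work

Permutation sampling has variance $O(n/T)$ when all players are estimated (Castro et al., 2009). The sample reuse of Kolpaczki et al. was refined by Li and Yu (2024) and by Li, Yu and Low (2026). The latter reach Euclidean error $\varepsilon$ with $O(n/\varepsilon^2)$ evaluations, which corresponds to $O(1/T)$ per player.

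Other guarantees scale with the residual of a fitted surrogate (Musco and Witter, 2025; Witter et al., 2025). Liu et al. (2026) use a pilot sample to choose both the surrogate and the sampling distribution. Our algorithms follow this template. What we add is a surrogate whose residual provably vanishes, uniformly over all monotone games.

For simple games, Bachrach et al. (2010) approximate one Shapley–Shubik index with $O(\varepsilon^{-2})$ evaluations and rule out superpolynomial accuracy. Liben-Nowell et al. (2012) treat supermodular games. We know of no earlier $o(1/T)$ guarantee for all monotone games at polynomial budgets. Monotonicity and adaptivity are known to help in numerical integration (Novak, 1992; Papageorgiou, 1993). In dimension $n$, however, the gain there is a factor $T^{-1/n}$, which is negligible unless $T$ is exponential in $n$.

The closest structural result is due to Kalai (2004) and Kalai and Lifshitz (2025). A simple game whose Shapley values are all at most $t$ has a threshold interval of length $O(1/\log(1/t))$. In our terms, a constant then predicts the crossing time. We make no assumption on the Shapley values. Junta theorems (Friedgut, 1998; Austin, 2016) provide predictors in this generality, but tabulating a junta has doubly exponential cost.

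Our Fourier inequality (Lemma 2) is a variant of the concentration results of Kelman et al. (2020), who build on Bourgain and Kalai (1997). Its method, random splitting with hypercontractivity, also underlies the polynomial Bohnenblust–Hille bounds of Ivanisvili (2026) and Slote et al. (2026). Other borrowed tools are credited where they are used.

## 3 Problem Statement

Let $\mathcal N=\{1,\dots,n\}$ and $\mathcal N_i=\mathcal N\setminus\{i\}$. Unless stated otherwise, the game $\nu$ is monotone, meaning $\nu(S)\le\nu(S')$ for $S\subseteq S'$. We normalize it by $\nu(\emptyset)=0$ and $\nu(\mathcal N)=1$. It is *simple* if it takes only the values 0 and 1. With $w_S=1/\big(n\binom{n-1}{|S|}\big)$, the Shapley value is

$$\phi_i=\phi_i^+-\phi_i^-,\qquad \phi_i^+=\sum_{S\subseteq\mathcal N_i}w_S\,\nu(S\cup\{i\}),\qquad \phi_i^-=\sum_{S\subseteq\mathcal N_i}w_S\,\nu(S).$$

A randomized algorithm evaluates $\nu$ at most $T$ times and returns $\hat\phi_1,\dots,\hat\phi_n$. It is *non-adaptive* if its choice of coalitions does not depend on the observed values. We use the two criteria of Kolpaczki et al., both for each individual player: the mean squared error (MSE) and the probability $\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)$.

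The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $T$ exceeds a sufficiently large absolute constant. Running times count operations on real numbers.

## 4 Timed SVARM

For $u\in[0,1]^n$ let $S_p(u)=\{j:u_j\le p\}$, and let $U$ be uniform on $[0,1]^n$. Since $w_S=\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp$ (Owen, 1972),

$$\phi_i^+=\int_0^1\frac{\mathbb E\big[\nu(S_p(U))\,\mathbb I\{U_i\le p\}\big]}{p}\,dp,\qquad \phi_i^-=\int_0^1\frac{\mathbb E\big[\nu(S_p(U))\,\mathbb I\{U_i> p\}\big]}{1-p}\,dp .$$

To control the denominators we slow the clock at both ends. Put $G(t)=32t^6$ for $t\le1/2$ and $G(1-t)=1-G(t)$. The coalition present at time $t$ is $A(u,t)=S_{G(t)}(u)$. Substituting $p=G(t)$ gives

$$\phi_i=\int_0^1\mathbb E\big[\nu(A(U,t))\,z_i(U,t)\big]\,dt,\qquad z_i(u,t)=G'(t)\left(\frac{\mathbb I\{u_i\le G(t)\}}{G(t)}-\frac{\mathbb I\{u_i>G(t)\}}{1-G(t)}\right).\tag{1}$$

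For a level $\theta\in[0,1)$, define the *crossing time*

$$\tau_\theta(u)=\min\{t:\nu(A(u,t))>\theta\}.$$

By monotonicity, $\nu(A(u,t))>\theta$ holds exactly when $t\ge\tau_\theta(u)$. A short warm-up suffices to predict all crossing times.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $n$ and all integers $d\ge2$, there is a random family of at most $d^{C_0d}\log^2(2n)$ coalitions, drawn independently of the game, whose worths determine functions $h_\theta:[0,1]^n\to[0,1]$ such that*

$$\mathbb E\,\big|h_\theta(U)-\tau_\theta(U)\big|^6\le (C/d)^6$$

*for every monotone game and every $\theta\in[0,1)$. The expectation is over the family and an independent $U$. Each value $h_\theta(u)$ can be computed in time polynomial in $n$ and $d^d$.*

In this section and the next, assume $T\ge\log^3(2n)$. Let $d$ be the largest integer with $d^{C_0d}\le T^{1/3}/2$. Then $d=\Theta(\log T/\log\log T)$, and the warm-up costs at most $T/2$.

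**Algorithm 1 (Timed SVARM).**

1. Evaluate the coalitions of Theorem 1.
2. Draw $T^2$ independent triples $(\theta,U,t)$ with independent uniform components. For each player $i$, average $\mathbb I\{h_\theta(U)\le t\}\,z_i(U,t)$. This step does not access $\nu$.
3. Draw $\lfloor T/2\rfloor$ further independent triples, with $(\theta,U)$ uniform and $t$ drawn from the density $\psi\equiv1$ on $(0,1)$. For each triple evaluate $\nu(A(U,t))$. For each player $i$, average
$$Y_i=\Big(\mathbb I\{\nu(A(U,t))>\theta\}-\mathbb I\{h_\theta(U)\le t\}\Big)\frac{z_i(U,t)}{\psi(t)}.$$
4. Return the sum of the two averages as $\hat\phi_i$.

The algorithm is non-adaptive and runs in time polynomial in $n$ and $T$. As in Stratified SVARM, each evaluation in Step 3 updates every player.

**Theoretical analysis.** Theorem 1 is proved in Appendix A, and the guarantees for the algorithms in Appendix B.

**Theorem 2.** *For every player $i$, Timed SVARM satisfies $\mathbb E[\hat\phi_i]=\phi_i$.*

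The MSE therefore equals the variance. It is small because $Y_i$ vanishes unless $t$ falls between the true and the predicted crossing time.

**Theorem 3.** *For every monotone game and every player $i$, Timed SVARM satisfies*

$$\mathbb V[\hat\phi_i]\le C\,\frac{\log\log T}{T\log T}.$$

## 5 Focused SVARM

Most evaluations in Step 3 merely confirm the prediction. Focused SVARM moves them to the times at which the prediction is in doubt.

**Algorithm 2 (Focused SVARM).** Run Algorithm 1 with one change. In Step 3, given $(\theta,U)$, draw $t$ from the Cauchy density

$$\psi(t)=\frac{d}{\pi\big(1+d^2(t-h_\theta(U))^2\big)}.$$

If $t\notin(0,1)$, skip the evaluation and set all $Y_i=0$.

The evaluations form two batches, the warm-up and Step 3. The density depends on the individual arrival vector $U$, so this is finer than reallocating the budget among coalition sizes.

**Theoretical analysis.** Focusing gains a second factor of $d$.

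**Theorem 4.** *For every monotone game and every player $i$, Focused SVARM is unbiased and satisfies*

$$\mathbb V[\hat\phi_i]\le C\,\frac{(\log\log T)^2}{T\log^2T}.$$

Chebyshev's inequality turns this into a budget bound.

**Corollary 1.** *For sufficiently small $\varepsilon$, Focused SVARM achieves $\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)\le1/5$ for each player $i$ with*

$$T=O\left(\frac1{\varepsilon^2}\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^2+\log^3(2n)\right).$$

## 6 Lower Bounds

The following bounds allow bias and unlimited computation. They also allow the algorithm to spend its whole budget on player $n$. Proofs are in Appendix C.

**Theorem 5.** *Let $T\le2^{n/30}$. For every algorithm there is a simple game with*

$$\mathbb P\Big(|\hat\phi_n-\phi_n|\ge \frac c{\sqrt T\,\log T}\Big)\ge\frac14 .$$

**Theorem 6.** *Let $T\le2^{n/30}$. For every non-adaptive algorithm there is a simple game with*

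$$\mathbb P\Big(|\hat\phi_n-\phi_n|\ge \frac c{\sqrt{T\log T}}\Big)\ge\frac14 .$$

These imply the MSE bounds in the table. In particular, two rounds are provably better than one, and further rounds can save at most a factor $O((\log\log T)^2)$.

The improvement needs both monotonicity and the Shapley weights. Recall that the Banzhaf value replaces every $w_S$ by $2^{1-n}$.

**Proposition 1.** *Let $n\ge CT\log T$. For each of the following tasks, every algorithm has an input on which it errs by at least $c/\sqrt T$ with probability at least $1/4$:*

*(a) estimating the Banzhaf value of player $n$ in a simple game;*

*(b) estimating the Shapley value of player $n$ in a $\{0,1\}$-valued game that need not be monotone.*

## 7 Conclusion

The signed Shapley values of a monotone game are governed by crossing times, and these can be predicted from few evaluations. This lowers the worst-case MSE below the Monte Carlo rate by one logarithmic factor without adaptivity and by two with it, up to powers of $\log\log T$.

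**Limitations and future work.** We do not close the $\log\log T$ gaps. They enter our proof through the size $d^{O(d)}$ of the predictor. The constants in the warm-up are large, and we claim no advantage at practical budgets. Our lower bounds concern the error of an individual player and do not determine the optimal error summed over players.

## A Crossing Time Analysis

**Notation.**

- Fix $\theta$. Put $f(S)=\mathbb I\{\nu(S)>\theta\}$ and $\rho(u)=\min_{S:f(S)=1}\max_{j\in S}u_j$. The function $\rho$ is 1-Lipschitz in the maximum norm.
- Let $F=G^{-1}$, so that $\tau:=\tau_\theta=F\circ\rho$. Since $F(p)=(p/32)^{1/6}$ for $p\le1/2$ and $F(1-p)=1-F(p)$,
$$F'(p)\le\min(p,1-p)^{-5/6},\qquad |\tau(u)-\tau(u')|\le2\|u-u'\|_\infty^{1/6}.\tag{2}$$
- Player $j$ *swings* $S$ if $f(S)=0$ and $f(S\cup\{j\})=1$.
- For $g:\{0,1\}^m\to\mathbb R$, write $g=\sum_{\alpha\subseteq[m]}\hat g(\alpha)\chi_\alpha$, where $\chi_\alpha(\omega)=(-1)^{\sum_{a\in\alpha}\omega_a}$. The terms with $|\alpha|\le d$ form $g^{\le d}$.
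- The sensitivity of $g$ is $s_g(\omega)=\sum_a|g(\omega)-g(\omega^a)|$, where $\omega^a$ has bit $a$ flipped. Norms of functions refer to the uniform probability measure.

### A.1 Sensitivity of the crossing time

We encode arrivals by their binary digits, as in Bourgain et al. (1992). Let $u^{j,b}$ arise from $u$ by flipping the $b$-th digit of $u_j$.

**Lemma 1.** *The function $s(u)=\sum_{j\in\mathcal N}\sum_{b\ge1}|\tau(u)-\tau(u^{j,b})|$ satisfies $\|s\|_8\le C$.*

*Proof.* Write $S_p=S_p(U)$ and $\rho=\rho(U)$.

*Step 1: accumulated swings.* Let $\kappa(S)$ be the number of players who swing $S$. Put

$$\Lambda_p=\int_0^p\frac{\kappa(S_r)}{1-r}\,dr,\qquad \Lambda=\Lambda_1=\Lambda_\rho .$$

This is the total hazard of $\rho$. Its exponential law is classical (see Norros, 1986), and we verify what we need.

Almost surely exactly one player, the pivot, swings the set of earlier arrivals, and it arrives at $\rho$. The process $(S_r)_{r<p}$ has the same law given $U_j=p$ as given $U_j>p$. A player who swings $S_p$ has $U_j>p$. Hence, for every integer $k\ge0$,

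$$\mathbb E\Lambda^k=\sum_j\int_0^1\mathbb E\big[\Lambda_p^k\,\mathbb I\{j\text{ swings }S_p\}\mid U_j>p\big]\,dp=\mathbb E\int_0^1\Lambda_p^k\,\frac{\kappa(S_p)}{1-p}\,dp=\frac{\mathbb E\Lambda^{k+1}}{k+1}.$$

Thus $\mathbb E\Lambda^k=k!$ and $\mathbb Ee^{\Lambda/2}=2$.

*Step 2: flips that decrease $\tau$.* Let $X_j=\sum_b(\tau(U)-\tau(U^{j,b}))_+$. By (2), $X_j\le2\sum_b2^{-b/6}\le17$.

For $p<\rho$, we have $\rho(U^{j,b})\le p$ exactly when $j$ swings $S_p$ and $U_j^{j,b}\le p$. Therefore

$$X_j=\int_0^\rho\mathbb I\{j\text{ swings }S_p\}\sum_b\mathbb I\{U_j^{j,b}\le p\}\,F'(p)\,dp.\tag{3}$$

If $j$ swings some $S_p$, then $U_j\ge\rho$. So $X_j=0$ for every $j\in S_\rho$ other than the pivot.

Let $\mathcal F$ be generated by $S_\rho$ and the values $U_j$ for $j\in S_\rho$. Given $\mathcal F$, the remaining $U_j$ are independent and uniform on $(\rho,1)$. By (3), the corresponding $X_j$ are conditionally independent.

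Fix $j\notin S_\rho$ and $p<\rho$. The event $U_j^{j,b}\le p$ requires $2^{-b}\le U_j\le p+2^{-b}$. Let $P_b$ be its conditional probability.

- If $p\ge1/4$, then $P_b\le\min\{1,2^{-b}/(1-p)\}\le2^{-b/6}(1-p)^{-1/6}$. Also $F'(p)\le3(1-p)^{-5/6}$.
- If $p<1/4$, the event forces $U_j<3/4$, so $P_b=0$ unless $\rho<3/4$. In that case $P_b\le4\min\{p,2^{-b}\}\le4\cdot2^{-b/6}p^{5/6}$. Also $F'(p)\le p^{-5/6}$.

In both cases $\sum_bP_bF'(p)\le33/(1-p)$. Hence

$$\sum_{j\notin S_\rho}\mathbb E[X_j\mid\mathcal F]\le33\Lambda .$$

Using conditional independence and $e^x\le1+2x$ on $[0,1]$, we obtain

$$\mathbb E\exp\Big(\frac1{132}\sum_{j\notin S_\rho}X_j\Big)\le\mathbb Ee^{\Lambda/2}=2 .$$

The pivot contributes at most 17, so $\|\sum_jX_j\|_8\le C$.

*Step 3: flips that increase $\tau$.* The dual game $f^*(S)=1-f(\mathcal N\setminus S)$ has crossing time $\tau^*(\mathbf 1-u)=1-\tau(u)$. The map $u\mapsto\mathbf 1-u$ preserves the measure and commutes with digit flips almost everywhere. Step 2 applied to $f^*$ therefore bounds the increases. ∎

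### A.2 Fourier concentration

Put $\|g\|_*=(\|g\|_2^2+\|s_g\|_2^2)^{1/2}$.

**Lemma 2.** *For every $d\ge2$ there is $q\in[4/3,\,2-c/d]$ such that, for all $m$ and all $g:\{0,1\}^m\to\mathbb R$,*

$$\Big(\sum_{|\alpha|\le d}|\hat g(\alpha)|^q\Big)^{1/q}\le d^{C}\|g\|_* .$$

*Proof.* Define

$$D_0=1,\qquad D_{k+1}=\max\{D_k+1,\ 2D_k-2\sqrt{D_k}\},\qquad \frac1{q_k}=\frac12+2^{-k-2},\qquad K_k=2(2e)^k .$$

Clearly $D_k\le2^k$ and $D_k\to\infty$. Once $D_k\ge16$, we have $D_{k+1}=2D_k(1-D_k^{-1/2})\ge\frac32D_k$. Thus $\sum_kD_k^{-1/2}$ converges, and consequently $D_k\ge c2^k$.

We show by induction that, for all $m$ and $g$,

$$\Big(\sum_{|\alpha|\le D_k}|\hat g(\alpha)|^{q_k}\Big)^{1/q_k}\le K_k\|g\|_*.\tag{4}$$

The least $k$ with $D_k\ge d$ has $2^k\le Cd$ and $2-q_k\ge2^{-k-1}$, so (4) implies the lemma. For $k=0$, use $\sum_{|\alpha|\le1}|\hat g(\alpha)|\le\|g\|_1+\frac12\|s_g\|_1$.

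For the induction step write $D=D_k$, $r=q_k$ and $q=q_{k+1}$, so that $\frac q4+\frac q{2r}=1$. Split $[m]$ into parts $V$ and $W$. Form the matrix $a_{\alpha\beta}=\hat g(\alpha\cup\beta)$, indexed by the sets $\alpha\subseteq V$ and $\beta\subseteq W$ of size at most $D$. Two applications of Hölder's inequality, followed by Minkowski's inequality, give

$$\begin{aligned}\sum_{\alpha,\beta}|a_{\alpha\beta}|^q&\le\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^{q/2}\|a_{\alpha\cdot}\|_{\ell_r}^{q/2}\le\Big(\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^r\Big)^{\frac q{2r}}\Big(\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_r}^2\Big)^{\frac q4}\\&\le\Big(\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^r\Big)^{\frac q{2r}}\Big(\sum_\beta\|a_{\cdot\beta}\|_{\ell_2}^r\Big)^{\frac q{2r}}.\end{aligned}\tag{5}$$

The hypercontractive inequality states that $\sum_\beta(r-1)^{|\beta|}\hat\varphi(\beta)^2\le\|\varphi\|_r^2$ for every real function $\varphi$ on a cube and $1<r\le2$ (O'Donnell, 2014, Chapter 9).

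Let $g_y$ be $g$ with the bits in $W$ fixed to $y$. The function $\varphi(y)=\widehat{g_y}(\alpha)$ has Fourier coefficients $\hat g(\alpha\cup\beta)$. Since $1/(r-1)\le1+2^{1-k}$ and $D\le2^k$, we have $(r-1)^{-D/2}\le e$. Hypercontractivity and the induction hypothesis now yield

$$\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^r\le e^r\,\mathbb E_y\sum_{|\alpha|\le D}|\widehat{g_y}(\alpha)|^r\le(eK_k)^r\,\mathbb E_y\|g_y\|_*^r\le(eK_k\|g\|_*)^r .$$

The last step uses $r\le2$ and $s_{g_y}(\cdot)\le s_g(\cdot,y)$. The columns obey the same bound. So (5) is at most $(eK_k\|g\|_*)^q$.

Now choose the split uniformly at random. A fixed set of size at most $D_{k+1}$ has both of its parts of size at most $D$ with probability at least $1/2$:

- For size at most 1 this always happens.
- For size between 2 and $D+1$, it suffices that both parts are nonempty.
- For size at most $2D-2\sqrt D$, apply Chebyshev's inequality with deviation $\sqrt D$.

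Averaging (5) over the split proves (4) for $k+1$. ∎

### A.3 Recovering the large coefficients

The next lemma is standard in substance (see Feldman, 2007). We prove the form that we need.

**Lemma 3.** *Let $v:\{0,1\}^m\to[0,1]$ and $\eta\in(0,1)$. From $O(d^2\log^2(2m)\,\eta^{-5})$ random non-adaptive queries, one can compute in time polynomial in $m,d,1/\eta$ a polynomial $\tilde v$ with at most $4\eta^{-2}$ Fourier terms and*

$$\mathbb E\|\tilde v-v^{\le d}\|_2^2\le\sum_{|\alpha|\le d}\min\{|\hat v(\alpha)|,\eta\}^2+2\eta .$$

*Proof.* Identify sets with vectors over $\mathbb F_2$. The parity checks of a shortened BCH code give vectors $y_1,\dots,y_R$, with $R=O(d\log(2m))$, such that every $\alpha$ of size at most $d$ is computable in polynomial time from $(\chi_\alpha(y_l))_l$ (MacWilliams and Sloane, 1977, Chapter 9). If $m\le2d$, use the unit vectors. Put $y_0=0$.

Let $k$ be least with $2^k\ge4(R+1)\eta^{-5}$. Draw a uniform point $\omega_0$ and an independent uniform binary $m\times k$ matrix $H$. Query $v(\omega_0+y_l+Hx)$ for all $0\le l\le R$ and $x\in\mathbb F_2^k$. The Fourier transform in $x$ gives

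$$c_l(b)=\sum_{\alpha:\,H^\top\alpha=b}\hat v(\alpha)\chi_\alpha(\omega_0+y_l).$$

For fixed $\alpha$, the error $c_l(H^\top\alpha)-\hat v(\alpha)\chi_\alpha(\omega_0+y_l)$ has second moment $2^{-k}\sum_{\alpha'\ne\alpha}\hat v(\alpha')^2\le2^{-k}$.

Call $\alpha$ *heavy* if $|\alpha|\le d$ and $|\hat v(\alpha)|>\eta$. At most $\eta^{-2}$ sets are heavy. By Chebyshev's inequality and a union bound, all their errors are below $\eta/2$ with probability at least $1-\eta$. On this event, each heavy $\alpha$ and $b=H^\top\alpha$ satisfy

$$|c_0(b)|>\eta/2,\qquad \operatorname{sign}\big(c_0(b)c_l(b)\big)=\chi_\alpha(y_l)\quad\text{for all }l .$$

By Parseval's identity, at most $4\eta^{-2}$ vectors $b$ have $|c_0(b)|>\eta/2$. Decode each of them, and keep the resulting sets of size at most $d$. With probability at least $1-\eta$, this list contains all heavy sets.

Estimate the listed coefficients by sample means over $\lceil4\eta^{-3}\rceil$ further independent uniform queries. The total expected squared error of these estimates is at most $\eta$. If the list contains all heavy sets, the omitted squared coefficients add up to at most the sum in the statement. Otherwise they add up to at most 1. ∎

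### A.4 Proof of Theorem 1

*Discretization.* Let $B=6\lceil\log_2(2d^4)\rceil$ and $m=nB$. Let $\omega\in\{0,1\}^m$ collect the first $B$ digits of every $U_j$, and let $u(\omega)$ be the truncated vector. Define

$$v(\omega)=\tau(u(\omega)),\qquad g(\omega)=\mathbb E[\tau(U)\mid\omega].$$

By (2), the numbers $\tau(U)$, $v(\omega)$ and $g(\omega)$ lie within $d^{-4}$ of one another. Moreover $s_g(\omega)\le\mathbb E[s(U)\mid\omega]$, so Lemma 1 gives $\|s_g\|_8\le C$.

The value $v(\omega)$ is determined by the worths of the $2^B\le d^C$ coalitions $S_p(u(\omega))$ with $p\in\{0,2^{-B},\dots,1-2^{-B}\}$. These coalitions depend on neither $\nu$ nor $\theta$.

*Learning the low degrees.* Since $\|g\|_*\le C$, Lemma 2 gives

$$\sum_{|\alpha|\le d}\min\{|\hat g(\alpha)|,\eta\}^2\le\eta^{2-q}\sum_{|\alpha|\le d}|\hat g(\alpha)|^q\le\eta^{c/d}d^C .$$

Choose $\eta=d^{-C'd}$, with the constant $C'$ so large that both this bound and $\eta$ are at most $d^{-8}$. Because $\|v-g\|_2\le d^{-4}$, the same sum for $v$ is at most $4d^{-8}$. Lemma 3 then yields $\tilde v$ with

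$$\mathbb E\|\tilde v-g^{\le d}\|_2^2\le Cd^{-8}.\tag{6}$$

For a suitable $C_0$, this takes at most $d^{C_0d}\log^2(2n)$ evaluations of $\nu$. The same evaluations serve every $\theta$.

*A scale of predictors.* To obtain a sixth moment bound, we combine several smoothed versions of $\tilde v$. The noise operator $Q_\lambda$ multiplies the coefficient of $\chi_\alpha$ by $e^{-\lambda|\alpha|}$. It is an averaging operator and hence a contraction on $L^8$.

Put $Lg(\omega)=\frac12\sum_a(g(\omega)-g(\omega^a))$. Then $\widehat{Lg}(\alpha)=|\alpha|\hat g(\alpha)$ and $|Lg|\le s_g$. The identity $g-Q_\lambda g=\int_0^\lambda Q_rLg\,dr$ and Parseval's identity give

$$\|g-Q_\lambda g\|_8\le C\lambda,\qquad \|Q_\lambda(g-g^{\le d})\|_2\le Ce^{-\lambda d}/d.\tag{7}$$

Let $J=\lceil\log_2d\rceil$. For $0\le j<J$, put $\lambda=4j/d$ and $h^{(j)}=Q_\lambda\tilde v$. Then

$$\tau-h^{(j)}=\big[(\tau-g)+(g-Q_\lambda g)\big]+\big[Q_\lambda(g-g^{\le d})+Q_\lambda(g^{\le d}-\tilde v)\big].$$

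By (7), the first bracket has $L^8$ norm at most $C(j+1)/d$. By (6), (7) and $2^j<d$, the second bracket has second moment at most $C2^{-6j}d^{-2}$. Markov's inequality gives

$$\mathbb P\big(|\tau-h^{(j)}|>2^j/d\big)\le C(j+1)^82^{-8j}+C2^{-8j}\le C2^{-7j}.\tag{8}$$

*Combining the predictors.* We apply the rule of Lepski (1990) pointwise. For $j<J$ let $I_j$ be the closed interval of radius $2^j/d$ around $h^{(j)}(\omega)$, and let $I_J=[0,1]$. Take the least $j_0$ for which $I_{j_0}\cap\dots\cap I_J$ is nonempty. Define $h_\theta(U)$ as the left endpoint of this intersection.

Suppose that $\tau(U)$ lies in all of $I_j,\dots,I_J$. Then $j_0\le j$, so $h_\theta(U)$ and $\tau(U)$ both lie in $I_j$. Hence (8) gives

$$\mathbb P\big(|h_\theta-\tau|>2^{j+1}/d\big)\le C2^{-7j}\qquad(0\le j\le J).$$

Since $|h_\theta-\tau|\le1$, we conclude that

$$\mathbb E|h_\theta-\tau|^6\le(2/d)^6+C\sum_{j=0}^{J}(2^{j+2}/d)^6\,2^{-7j}\le(C/d)^6 .$$

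All steps run in time polynomial in $n$ and $d^d$. ∎

## B Analysis of Timed and Focused SVARM

### B.1 Bounding the weights

**Lemma 4.** *For all $t\in(0,1)$ we have $|z_i(U,t)|\le Z_i:=6/F(\min\{U_i,1-U_i\})$, and $\mathbb EZ_i^4\le C$.*

*Proof.* For $t\le1/2$ we have $G'(t)/G(t)=6/t$. For $t\ge1/2$ we have $G'(t)/G(t)\le24(1-t)\le6/t$. If $U_i\le G(t)$, then $t\ge F(U_i)$, so $|z_i|\le6/F(U_i)$. The other case is symmetric. Finally, $Z_i^4=C\min\{U_i,1-U_i\}^{-2/3}$ is integrable. ∎

### B.2 Unbiasedness

*Proof of Theorem 2 and of the first claim of Theorem 4.* Condition on the warm-up. In both algorithms $\psi$ is positive on $(0,1)$. Therefore

$$\mathbb EY_i=\int_0^1\mathbb E\Big[\big(\mathbb I\{\nu(A(U,t))>\theta\}-\mathbb I\{h_\theta(U)\le t\}\big)z_i(U,t)\Big]\,dt ,$$

where Lemma 4 ensures integrability. Averaging the first indicator over $\theta$ gives $\nu(A(U,t))$, so by (1) it contributes $\phi_i$. The contribution of the second indicator cancels the mean of Step 2. ∎

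### B.3 Variance

*Proof of Theorems 3 and 4.* The estimate is unbiased given the warm-up. Its variance is therefore its expected conditional variance, and

$$\mathbb V[\hat\phi_i]\le\frac{\mathbb EY_i^2}{\lfloor T/2\rfloor}+\frac{\mathbb EZ_i^2}{T^2}.$$

Put $\Delta=|h_\theta(U)-\tau_\theta(U)|$. By Theorem 1, $\|\Delta\|_6\le C/d$. The two indicators in $Y_i$ differ only for $t$ between $h_\theta(U)$ and $\tau_\theta(U)$, so

$$\mathbb EY_i^2\le\mathbb E\left[Z_i^2\,\Big|\int_{h_\theta(U)}^{\tau_\theta(U)}\frac{dt}{\psi(t)}\Big|\right].$$

For Timed SVARM, the Cauchy–Schwarz inequality bounds this by $\|Z_i\|_4^2\|\Delta\|_2\le C/d$. For Focused SVARM, it gives

$$\mathbb EY_i^2\le\frac\pi d\,\mathbb E\Big[Z_i^2\Big(\Delta+\frac{d^2\Delta^3}3\Big)\Big]\le\frac\pi d\,\|Z_i\|_4^2\big(\|\Delta\|_2+d^2\|\Delta\|_6^3\big)\le\frac C{d^2}.$$

Both theorems follow from $d=\Theta(\log T/\log\log T)$. ∎

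## C Lower Bound Analysis

We run the algorithm on a random game. If it fails with probability at least $1/4$ on average, then it does so on some fixed game.

### C.1 Hidden bits

Each random game consists of a structure and fair bits $\xi_1,\dots,\xi_M$, independent of each other and of the structure. Given the structure, each worth is either a constant or one of the bits, and the target equals $\gamma_0+\sum_j\gamma_j\xi_j$. A bit is *seen* if the algorithm evaluates a coalition whose worth is that bit.

**Lemma 5.** *Let $w>0$ and $M'\ge16$. Suppose that, with probability at least $1/2$, at least $M'$ bits with $\gamma_j\ge w$ remain unseen. Then the error is at least $w\sqrt{M'}/8$ with probability at least $1/4$.*

*Proof.* Condition on the structure, the algorithm's randomness and its observations. The unseen bits are still independent and fair. Fix those with $\gamma_j<w$, and suppose that at least $M'$ others remain.

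The assignments of these bits that put the target in a given half-open interval of length $w$ form an antichain. By Sperner's theorem, they have probability at most $1/\sqrt{M'}$ (Erdős, 1945). The points at distance less than $w\sqrt{M'}/8$ from the output are covered by at most $\sqrt{M'}/4+1\le\sqrt{M'}/2$ such intervals. The target therefore lies outside this set with conditional probability at least $1/2$. ∎

### C.2 The hard games

We use the random monotone formulas of Talagrand (1996) with the unique-term device of Chen et al. (2017). Let $M\ge2$ and $k$ satisfy

$$2^k\ge8M,\qquad n-1\ge10k.\tag{9}$$

Draw independent uniform $k$-subsets $A_1,\dots,A_M$ of $\mathcal N_n$. A set $S\subseteq\mathcal N_n$ *isolates* $j$ if $j$ is the only index with $A_j\subseteq S$. For $S\subseteq\mathcal N_n$, put $\nu(S)=0$ and

$$\nu(S\cup\{n\})=\begin{cases}0&\text{if }S\text{ contains no }A_j,\\ \xi_j&\text{if }S\text{ isolates }j,\\ 1&\text{otherwise.}\end{cases}$$

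This is a simple game. We have $\phi_n^-=0$ and $\phi_n^+=\gamma_0+\sum_j\gamma_j\xi_j$, where $\gamma_j$ is the total weight $w_S$ of the sets that isolate $j$.

**Lemma 6.** *Under (9), $\mathbb P\big(\gamma_j<1/(128kM)\big)\le1/4$ for every $j\in\{1,\dots,M\}$.*

*Proof.* Let $p_\ell=\binom\ell k/\binom{n-1}k$. This is the probability that a fixed $\ell$-set contains $A_j$. It is also the fraction of $\ell$-sets that contain a fixed $k$-set.

Let $\ell^*$ be the largest $\ell$ with $p_\ell\le1/(8M)$. Since $p_\ell\le(\ell/(n-1))^k$ and $p_{n-1}=1$, condition (9) gives $n/2\le\ell^*+1\le n-1$. Hence

$$p_{\ell^*}=p_{\ell^*+1}\Big(1-\frac k{\ell^*+1}\Big)\ge\frac3{32M},\qquad \mu:=\frac1n\sum_{\ell\le\ell^*}p_\ell=\frac{\ell^*+1}{n(k+1)}\,p_{\ell^*}\ge\frac1{64kM}.$$

Let $\gamma_j'$ be the part of $\gamma_j$ that comes from sets of size at most $\ell^*$. Then $\gamma_j'\le\mu$ always holds, and

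$$\mathbb E\gamma_j'=\frac1n\sum_{\ell\le\ell^*}p_\ell(1-p_\ell)^{M-1}\ge\frac78\mu .$$

Markov's inequality for $\mu-\gamma_j'$ gives $\mathbb P(\gamma_j'<\mu/2)\le1/4$. ∎

Now let $k\le k_{\max}$ be fixed or random, subject to (9), and let $M\ge64$. Suppose the expected number of seen bits is at most $M/8$. Then the expected number of bits that are seen or have $\gamma_j<1/(128k_{\max}M)$ is at most $3M/8$. With probability at least $1/2$, at least $M/4$ bits are neither. Lemma 5 gives

$$\mathbb P\Big(|\hat\phi_n-\phi_n|\ge\frac c{k_{\max}\sqrt M}\Big)\ge\frac14.\tag{10}$$

### C.3 Proofs of the lower bounds

*Proof of Theorem 5.* Take $M=8T$ and $k=\lceil\log_2(8M)\rceil$. Condition (9) holds because $n\ge30\log_2T$ and $T$ is large. At most $T=M/8$ bits are seen, so (10) applies. ∎

*Proof of Theorem 6.* We also hide the location of the threshold. Let $K=\lceil\log_2T\rceil$, draw $k$ uniformly from $\{K+1,\dots,2K\}$, and let $M\ge T/K$. For large $T$ we have $k\le(n-1)/10$.

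Fix $S\subseteq\mathcal N_n$ of size $\ell$, and put $x_k=M\binom\ell k/\binom{n-1}k$. Given $k$, the probability that $S$ isolates some index is

$$x_k(1-x_k/M)^{M-1}\le x_ke^{-x_k/2}\le\min\{x_k,\,8/x_k\}.$$

The sum of these bounds over $k$ is at most an absolute constant $C_1\ge1$:

- If $\ell\le0.9(n-1)$, then $x_{k+1}\le0.9x_k$. The terms with $x_k\le1$ and those with $x_k>1$ are each dominated by a geometric series.
- If $\ell>0.9(n-1)$, then $x_k\ge M\cdot0.8^{2K}\ge1.28^K/(2K)$. The sum is at most $16K^2/1.28^K$, which is bounded.

A non-adaptive algorithm chooses its coalitions independently of the game. It therefore sees at most $C_1T/K$ bits in expectation. Take $M=\lceil8C_1T/K\rceil$. For large $T$, condition (9) holds, and (10) gives an error of at least $c/(K\sqrt M)\ge c'/\sqrt{T\log T}$. ∎

*Proof of Proposition 1.* (a) Use the game of C.2 with $M=2^k\in[2T,4T)$ and with fixed disjoint $k$-sets $A_j$. Under the Banzhaf weights, $\gamma_j=2^{-k}(1-2^{-k})^{M-1}\ge1/(eM)$.

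(b) Let $M=2T$. For each $1\le\ell\le n-2$, distribute the $\ell$-subsets of $\mathcal N_n$ as evenly as possible among $M$ classes. There are at least $M$ such subsets, so each class receives at least a fraction $1/(2M)$ of them. Put $\nu(S\cup\{n\})=\xi_j$ for $S$ in class $j$, put $\nu(\mathcal N)=1$, and let $\nu$ vanish elsewhere. Then $\gamma_j\ge(n-2)/(2nM)$.

In both cases at least $T$ bits of weight at least $c/T$ remain unseen, and Lemma 5 applies. ∎
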